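# The Optimal Rate Exponent under Local Immersion and Error Moment Conditions in Panels with Nonparametric Two-Way Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the slope $\theta$ and the heterogeneity matrix $\{g(\alpha_i,\gamma_t)\}$ can be estimated in an $n\times n$ panel regression under the local immersion condition of Freeman and Kristensen (2026a). The fixed effects have dimension $d$, and the kernels have Sobolev smoothness $p\ge d+2$ and a fixed immersion floor. The errors are contemporaneously exogenous, may be weakly correlated, and have the joint moments of a sub-Gaussian linear process up to order $\lceil\log n\rceil$. In this class the minimax rate is $n^{-4p/(4p+d)}$, up to a factor of at most $\log n$, both for the absolute error of the slope and for the mean squared error of the matrix. A polynomial-time estimator attains it and so improves on the spectral rate $n^{-2p/(2p+d)}$. The lower bound holds for all estimators and uses only kernels with injective response maps. Uniform $\sqrt{NT}$ consistency remains impossible when the prescribed error moments are those of an i.i.d. Gaussian array. When the errors are exactly i.i.d. Gaussian, we prove a lower bound with exponent $4p/(4p+d)$ for low-degree polynomial estimators of the matrix.

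## 1 Introduction

We determine how far the consistency results of Freeman and Kristensen (2026a), henceforth FK, can be sharpened to uniform rates. We work with their regression example, together with an equation for the regressor:

$$
Y_{it}=\theta X_{it}+g(\alpha_i,\gamma_t)+\varepsilon_{it},\qquad X_{it}=g_X(\alpha_i,\gamma_t)+\eta_{it},\qquad i,t=1,\dots,n. \tag{1}
$$

Only $(Y_{it},X_{it})$ is observed. The targets are the scalar $\theta$ and the matrix $\Gamma=\{g(\alpha_i,\gamma_t)\}$. Since $N=T=n$, the $\sqrt{NT}$ rate is $n^{-1}$.

FK show that finitely many singular functions of $g$ are injective proxies for the fixed effects under two conditions. The first is global injectivity of the response map $\alpha\mapsto g(\alpha,\cdot)$, which they treat as a normalisation. The second is local immersion, measured by a floor $c_0$ on a gradient information matrix, which they regard as the substantive restriction. Freeman and Kristensen (2026b) and Chen and Freeman (2026) use such proxies, under further conditions, for $\sqrt{NT}$ inference. We ask what smoothness and the floor deliver by themselves.

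Section 2 defines the model class. The errors are restricted through their joint moments up to an order $D$, in the spirit of the moment conditions in Bai (2009).

Section 3 constructs an estimator with rate $n^{-4p/(4p+d)}$ when $D\ge\log n$. Smoothness alone gives spectral truncation the mean squared error $n^{-2p/(2p+d)}$; see Xu (2018), and Freeman and Weidner (2023) for the panel version of the method. Without a floor, Luo and Gao (2024) show that low-degree polynomials cannot substantially improve on that rate for smooth graphons with $d=1$. With a floor, the proxies confine each fixed effect to a bounded number of small cells. This permits the faster rate even when the response map is not injective.

Section 4 shows that the exponent $4p/(4p+d)$ is optimal when $D=\lceil\log n\rceil$. The hard kernels are injective immersions that nearly cover their image twice, so that every unit and every period carries one hidden sign. The bound concerns uniformity over kernels and does not conflict with $\sqrt{NT}$ results for a fixed kernel.

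The lower bound also uses the fact that error moments beyond order $D$ are unrestricted. With fully independent errors, exhaustive search attains $(\log n)/n$ for smooth graphons (Gao, Lu and Zhou, 2015). For i.i.d. Gaussian errors we therefore prove a lower bound for polynomial estimators instead.

The proofs are in the two appendices.

## 2 Model and assumptions

Let $\Omega=[0,1]^d$, let $\mathcal F$ be the sigma algebra generated by the fixed effects, and put $G=(g,g_X)^\top$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\|A\|_n=n^{-1}\|A\|_F$. Constants $c,C>0$ depend only on $(p,d,B,c_0)$ and may change from line to line.

**Assumption 1 (Design and smoothness).** The $\alpha_i$ and $\gamma_t$ are independent draws from laws $\pi_\alpha$ and $\pi_\gamma$ on $\Omega$ with densities between $1/B$ and $B$. Moreover $|\theta|\le1$, and $\|g\|_{H^p},\|g_X\|_{H^p}\le B$ for an integer $p\ge d+2$.

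The restriction on $p$ is the primitive condition in Theorem D.1(ii) of FK. By Sobolev embedding, $G$ and its first derivatives are bounded and Hölder continuous of order $1/2$, with constant $C$.

**Assumption 2 (Immersion floor).** For all $\alpha,\gamma\in\Omega$,

$$
\int (\partial_\alpha G)^\top(\partial_\alpha G)\,d\pi_\gamma\succeq c_0I_d,\qquad \int (\partial_\gamma G)^\top(\partial_\gamma G)\,d\pi_\alpha\succeq c_0I_d .
$$

This is the immersion condition of FK's uniform regime, with the floor held fixed. It holds whenever $g$ alone satisfies it.

**Assumption 3 (Errors, order $D$).**

1. $\mathbb E[\varepsilon_{it}\mid X_{it},\mathcal F]=0$ and $\mathbb E[\eta_{it}^2\mid\mathcal F]\ge1/B$.
2. Given $\mathcal F$, the vector $(\eta,\varepsilon)\in\mathbb R^{2n^2}$ has the same joint moments of order at most $D$ as a *reference vector* $A\xi$. Here $\|A\|\le B$, and $\xi$ is a finite vector of independent centred variables with $\mathbb E e^{\xi_l^2/4}\le2$. The matrix $A$ and the law of $\xi$ are unknown and may depend on $\mathcal F$.

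For $B$ large enough, part 2 holds at every order for independent sub-Gaussian errors. It also allows heteroskedasticity and weak serial and cross-sectional correlation.

Let $\mathcal M_D$ be the set of models satisfying Assumptions 1–3. Let $\mathcal M_D^{\circ}\subset\mathcal M_D$ be the subset in which the reference vector is Gaussian and i.i.d. across $(i,t)$, with its two components independent.

## 3 Two-step estimation under an immersion floor

Set

$$
k=\lceil n^{2/(4p+d)}\rceil,\qquad h=1/k,\qquad K=k^d,\qquad m=n/K .
$$

Then $h^{2p}\asymp\sqrt K/n\asymp n^{-4p/(4p+d)}$. Write $g_Y=\theta g_X+g$, and let $\Gamma_Y,\Gamma_X$ be the matrices of values of $g_Y,g_X$ at the fixed effects.

### 3.1 First step: grouping by proxies

Let $\hat\lambda_i$ be the $i$-th column of $n^{-3/2}(YY^\top+XX^\top)$. In the basis of left singular vectors of $[Y,X]/n$, its coordinates are the singular-vector proxies weighted by the squared singular values. This weighting avoids choosing a truncation order. The resulting distance is the codegree distance of Auerbach (2022); see also Zhang, Levina and Zhu (2017).

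Greedily select a maximal set of units whose proxies are more than $h$ apart, and assign every unit to the nearest selected one. This defines the *unit groups*. Form *period groups* in the same way from $Y^\top Y+X^\top X$.

A group may mix distant fixed effects, so averaging within it need not be accurate. We use the groups to restrict ranks instead. Let $\mathcal L_r$ be the set of $n\times n$ matrices in which the rows of each unit group have rank at most $r$, and so do the columns of each period group.

### 3.2 Second step: alternating projections

For a matrix $S$ with entries $S_{(i,t),(j,u)}$, define the rearrangement $S^\sharp_{(i,j),(t,u)}=S_{(i,t),(j,u)}$. Let $\ell$ be $2r$ times the larger of the two numbers of groups. Let $\mathcal S$ consist of the matrices with

$$
0\preceq S\preceq I,\qquad \operatorname{tr}S\le\ell^2,\qquad\|S^\sharp\|_*\le\ell
$$

whose entries vanish unless $i,j$ share a group and $t,u$ share a group. Define a seminorm by

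$$
|A|_{\mathcal S}^2=\max_{S\in\mathcal S}\ \operatorname{vec}(A)^\top S\operatorname{vec}(A).
$$

Relaxations based on such rearrangements are familiar from tensor estimation (Hopkins, Shi and Steurer, 2015; Barak and Moitra, 2016).

The estimator alternates between two maps.

- $\Pi$ is the Frobenius projection onto the convex set $\{A:|Y-A|_{\mathcal S}\le\tau\}$, where $\tau^2=C_\tau n\sqrt K$.
- $\mathcal T$ replaces the rows of each unit group by their best rank-$r$ approximation, and then does the same for the columns of each period group.

Starting from $A_0=0$, iterate $A_{l+1}=\mathcal T\Pi A_l$ for $\lceil\log_2\log n\rceil$ steps, and call the result $\hat\Gamma_Y$. Obtain $\hat\Gamma_X$ in the same way from $X$. Finally, use the orthogonal moment of Robinson (1988), as in Beyhum and Mugnier (2025) and Freeman and Kristensen (2026b):

$$
\hat\theta=\frac{\langle X-\hat\Gamma_X,\,Y-\hat\Gamma_Y\rangle}{\|X-\hat\Gamma_X\|_F^2},\qquad\hat\Gamma=\hat\Gamma_Y-\hat\theta\,\hat\Gamma_X .
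$$

**Theorem 1 (Upper bound).** *There are constants $r$, $C_\tau$ and $C$, depending only on $(p,d,B,c_0)$, such that, uniformly over $D\ge\log n$ and over models in $\mathcal M_D$,*

$$
\mathbb P\Big(|\hat\theta-\theta|+\|\hat\Gamma-\Gamma\|_n^2\le C\,n^{-4p/(4p+d)}\Big)\to1 .
$$

The seminorm is evaluated by a semidefinite program of size polynomial in $n$. A Frobenius error of at most one in each projection changes only the constants in the proof. The estimator is therefore computable in polynomial time.

## 4 Lower bounds

### 4.1 A kernel that nearly covers its image twice

Consider

$$
g_\omega(\alpha,\gamma)=\sqrt{24c_0}\,\Big\{\cos4\pi(\alpha_1-\gamma_1)+\sum_{l=2}^d\alpha_l\gamma_l\Big\}+\omega\,\alpha_1\gamma_1, \tag{2}
$$

where subscripts now denote coordinates. For small $\omega>0$ this kernel has floor $c_0$ and injective response maps. At $\omega=0$ it conflates $\alpha_1$ with $\alpha_1+1/2$, and likewise for $\gamma_1$.

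Add a smooth random field of amplitude $\rho$, built from $K$ basis functions on each side, that changes sign under either shift. Smoothness permits $\rho^2\asymp K^{-2p/d}$.

The field creates correlation within rows and within columns. A perturbation of the error covariance that vanishes in operator norm cancels both. The remaining correlation involves four hidden signs at a time. It is almost invisible in moments of order $D$ as long as $\rho^2\lesssim\sqrt K/(nD)$. The field can then be read either as heterogeneity or as part of an admissible error. When it enters both $X$ and $Y$, the two readings give slopes that differ by order $\rho^2$.

The argument draws on three existing ideas. That an undetectable factor biases a slope is central to Armstrong, Weidner and Zeleneev (2022). Our moment calculation is a low-degree likelihood ratio bound; see Kunisky, Wein and Bandeira (2019), and Hsieh et al. (2026) for other rigorous consequences of such bounds. The passage from nearly matching to exactly matching moments adapts Alon, Goldreich and Mansour (2003) and O'Donnell and Zhao (2018).

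### 4.2 Main result

**Theorem 2 (Lower bound for all estimators).** *Let $B\ge B_0(p,d,c_0)$ and let $n$ be sufficiently large. Consider either of two cases:*

1. *$\mathcal M=\mathcal M_D$, with $4\le D\le n^{d/(4p)}$ and $a_n=(nD)^{-4p/(4p+d)}$;*
2. *$\mathcal M=\mathcal M_D^\circ$, with $4\le D\le n^{d/(8p)}$ and $a_n=(nD)^{-8p/(8p+d)}$.*

*Then*

$$
\inf_{\tilde\theta}\sup_{\mathcal M}\mathbb P\big(|\tilde\theta-\theta|\ge c\,a_n\big)\ge\frac25,\qquad
\inf_{\tilde\Gamma}\sup_{\mathcal M}\mathbb P\big(\|\tilde\Gamma-\Gamma\|_n^2\ge c\,a_n\big)\ge\frac25 .
$$

*Both bounds persist when the fixed effects are uniform and each of $g$ and $g_X$ has floor $c_0$ and injective response maps on both sides. The bound for $\Gamma$ persists if, in addition, $\theta=0$ is known and $\varepsilon$ is independent of $\eta$ given $\mathcal F$.*

The kernels used thus satisfy the smoothness, injectivity and immersion assumptions of FK's uniform regime. Combining the two theorems gives the following.

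**Corollary 1.** *Let $B\ge B_0$ and $D=\lceil\log n\rceil$. Over $\mathcal M_D$, with or without injective response maps, the minimax rates in probability for $|\tilde\theta-\theta|$ and for $\|\tilde\Gamma-\Gamma\|_n^2$ lie between*

$$
c\,(n\log n)^{-4p/(4p+d)}\qquad\text{and}\qquad C\,n^{-4p/(4p+d)} .
$$

*No estimator of $\theta$ is $\sqrt{NT}$ consistent uniformly over $\mathcal M_D$, or even over $\mathcal M_D^\circ$.*

**Remark 1 (Scope).** For $D\ge\log n$, all errors in the construction satisfy the usual condition $\|\varepsilon\|=O_P(\sqrt n)$, by Lemma A.1. In case 2 they also meet every condition on moments of order at most $D$ that i.i.d. Gaussian errors meet. The bound for $\theta$ is proved under contemporaneous exogeneity, which is the condition in FK's statement of the regression model. We do not prove it under the strict exogeneity used in their first-step analysis.

### 4.3 Exactly independent errors

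The same exponent appears with exactly i.i.d. Gaussian errors, once the class of estimators is restricted.

**Theorem 3 (Polynomial estimators).** *Let $\theta=0$ and $g_X=0$, and let the fixed effects be uniform. Let the errors be i.i.d. $N(0,1)$ and independent of the fixed effects. Suppose $B\ge B_0$, $n$ is sufficiently large and $1\le D\le n^{d/(8p)}$. There is a prior on $g$ with two properties.*

1. *With probability tending to one, $g$ satisfies Assumptions 1 and 2 and has injective response maps.*
2. *Every $\tilde\Gamma$ whose entries are polynomials of degree at most $D$ in $Y$ has Bayes risk*

$$
\mathbb E\|\tilde\Gamma-\Gamma\|_n^2\ge c\,(nD^2)^{-4p/(4p+d)} .
$$

For polylogarithmic $D$ this matches the exponent of Theorem 1. As in Luo and Gao (2024), it is evidence of a computational barrier. It is not a lower bound for every polynomial-time algorithm.

## 5 Conclusion

Under moment conditions of logarithmic order, local immersion supports the rate exponent $4p/(4p+d)$ and no larger one. Injectivity of the response maps, imposed without a modulus, leaves that exponent unchanged.

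Several questions remain open: the logarithmic gap in Corollary 1, the exact exponent over $\mathcal M_D^\circ$, the rate for $\theta$ under strict exogeneity, and the rates when $N$ and $T$ have different orders or $d_\alpha\ne d_\gamma$.

## A Proofs for Section 3

Throughout, $n$ is large. Since $p\ge d+2$, we have $n^c\le K\le Cn^{2/5}$.

### A.1 Bounds on the errors

We use three published inequalities. Here $\|\cdot\|_{L^q}$ is the $L^q$ norm of the norm of a random vector, and $q\ge1$.

**(F1) Decoupling** (de la Peña and Giné, 1999, Theorem 3.1.1). For independent $\xi_a$, an independent copy $\xi'$, and vectors $B_{ab}$ in a normed space,

$$
\Big\|\sum_{a\ne b}\xi_a\xi_bB_{ab}\Big\|_{L^q}\le C\Big\|\sum_{a\ne b}\xi_a\xi'_bB_{ab}\Big\|_{L^q}.
$$

**(F2) Symmetrisation and comparison** (Ledoux and Talagrand, 1991, Lemmas 6.3 and 4.6). Let the $x_a$ be independent, and let the $y_a$ be independent and symmetric. If $\mathbb P(|x_a|>s)\le C\,\mathbb P(C|y_a|>s)$ for all $s>0$, then

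$$
\Big\|\sum_a(x_a-\mathbb Ex_a)B_a\Big\|_{L^q}\le C'\Big\|\sum_ay_aB_a\Big\|_{L^q},
$$

where $C'$ depends only on $C$.

**(F3) Gaussian matrices** (Bandeira, Boedihardjo and van Handel, 2023, Corollary 2.2 and Lemma 2.5). Let $M=\sum_az_aB_a$, with $z_a$ i.i.d. $N(0,1)$ and both dimensions at most $\bar n$, where $\bar n\ge2$. Put $\sigma^2=\|\sum B_aB_a^\top\|\vee\|\sum B_a^\top B_a\|$ and $v^2=\|\operatorname{Cov}(\operatorname{vec}M)\|$. Then

$$
\mathbb E\|M\|\le C(\sigma+v\log^{3/2}\bar n).
$$

**Lemma A.1.** *Let $D\ge\log n$ and $E\in\{\eta,\varepsilon,\varepsilon+\theta\eta\}$. Given $\mathcal F$, each of the following has probability at least $1-1/n$.*

1. *Any prescribed $2n^2$ linear forms in $(\eta,\varepsilon)$, with coefficient vectors of norm at most one, are all bounded by $C\sqrt{\log n}$.*
2. *$\|E\|\le C\sqrt n$.*
3. *Let $\mathcal P,\mathcal Q$ be prescribed symmetric sets of pairs in which each index has at most $Cm$ partners. The matrix*
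$$
M_{(i,j),(t,u)}=E_{it}E_{ju}-\mathbb E[E_{it}E_{ju}\mid\mathcal F],\qquad(i,j)\in\mathcal P,\ (t,u)\in\mathcal Q,
$$
*satisfies $\|M\|\le C\sqrt{mn}$.*

**Proof.** Condition on $\mathcal F$ and put $q=2\lfloor(\log n)/4\rfloor$. Let $M$ be any matrix with at most $n^3$ rows whose entries are polynomials of degree at most two in the errors. Then $\operatorname{tr}(MM^\top)^{q/2}$ is a polynomial of degree at most $2q\le D$. Writing "ref" for the reference law,

$$
\mathbb E\|M\|^q\le\mathbb E_{\rm ref}\operatorname{tr}(MM^\top)^{q/2}\le n^3\,\mathbb E_{\rm ref}\|M\|^q .
$$

By Markov's inequality, $\|M\|\le n^{4/q}\|M\|_{L^q({\rm ref})}$ with probability at least $1-1/n$. Since $n^{4/q}\le C$, it suffices to bound $L^q$ norms under the reference law.

Under that law, unit linear forms are sub-Gaussian with constant $C$. Placing the forms on a diagonal gives part 1. A union bound for $x^\top Ey$, over $x$ and $y$ in a $1/4$-net of the sphere, gives part 2.

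For part 3, write $\operatorname{vec}E=A_E\xi$ with $\|A_E\|\le2B$, so that $M=\sum_{a,b}(\xi_a\xi_b-\mathbb E\xi_a\xi_b)B_{ab}$. Let $z,z'$ be independent standard Gaussian vectors.

By (F1) and two applications of (F2), the off-diagonal sum has $L^q$ norm at most $C\|\sum_{a\ne b}z_az_b'B_{ab}\|_{L^q}$. By (F2) with $x_a=\xi_a^2$ and $y_a=z_az_a'$, the diagonal sum has $L^q$ norm at most $C\|\sum_az_az_a'B_{aa}\|_{L^q}$. This last sum is the conditional expectation of $\sum_{a,b}z_az_b'B_{ab}$ given $(z_az_a')_a$. Jensen's inequality and the triangle inequality therefore give

$$
\|M\|_{L^q}\le C\,\big\|\{(A_Ez)_{it}(A_Ez')_{ju}\}\big\|_{L^q}.
$$

Adding an independent centred Gaussian vector to $A_Ez$ makes its covariance $4B^2I$. By Jensen's inequality this can only increase the right side, and the same holds for $A_Ez'$. It remains to bound $\tilde M=\{\Xi_{it}\Xi'_{ju}\}$, indexed by $\mathcal P\times\mathcal Q$, for independent standard Gaussian matrices $\Xi,\Xi'$.

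Condition on $\Xi'$ and write $\tilde M=\sum_{i,t}\Xi_{it}\tilde B_{it}$. The matrices $\tilde B_{it}$ have disjoint supports, so

$$
v=\max_{i,t}\|\tilde B_{it}\|_F\le Cm\max_{j,u}|\Xi'_{ju}| .
$$

The matrix $\sum\tilde B_{it}\tilde B_{it}^\top$ is block diagonal in $i$. Each block is a principal submatrix of $\Xi'\Lambda\Xi'^\top$, where $\Lambda$ is diagonal and $\Lambda_{uu}\le Cm$ counts the partners of $u$. The same argument applies to the transposes, so $\sigma\le C\sqrt m\,\|\Xi'\|$.

The norm $\|\tilde M\|$ is $v$-Lipschitz in $\Xi$. By (F3) and Gaussian concentration, its conditional $L^q$ norm is at most $C(\sigma+v\log^{3/2}n)$. Integrating over $\Xi'$ gives

$$
\|\tilde M\|_{L^q}\le C(\sqrt{mn}+m\log^2n)\le C\sqrt{mn},
$$

because $K\ge\log^4n$. ∎

### A.2 Geometry of the proxies

Partition $\Omega$ into $K$ grid cubes of side $h$. By Chernoff's bound, with probability tending to one every cube contains between $m/(2B)$ and $2Bm$ of the $\alpha_i$, and likewise of the $\gamma_t$. We work on this event. Define

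$$
\Phi(\alpha)=n^{-1/2}\big(g_Y(\alpha,\gamma_t),g_X(\alpha,\gamma_t)\big)_{t\le n},\qquad
\lambda(\alpha)=n^{-1/2}\big(\langle\Phi(\alpha_j),\Phi(\alpha)\rangle\big)_{j\le n}.
$$

**Lemma A.2.** *The map $\lambda$ is $C$-Lipschitz. There is a constant $L$ such that any subset of $\Omega$ whose image under $\lambda$ has diameter at most $6h$ meets at most $L$ grid cubes.*

**Proof.** The first claim follows because $\Phi$ is bounded and Lipschitz.

The pair $(g_Y,g_X)$ is a linear transform of $G$ with smallest singular value at least $1/2$. The cube counts, Hölder continuity of the derivatives and Assumption 2 therefore give, for every unit vector $v$ and every $x\in\Omega$,

$$
\|\partial_v\Phi(x)\|^2\ge c\int\|\partial_vG(x,\gamma)\|^2d\gamma-Ch^{1/2}\ge c .
$$

Let $0<\|\alpha-\alpha'\|\le\delta_0$, and let $v$ be the direction of $\alpha-\alpha'$. Put

$$
w=\frac{\Phi(\alpha)-\Phi(\alpha')}{\|\alpha-\alpha'\|},\qquad f(x)=\langle\Phi(x),w\rangle .
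$$

For $\|x-\alpha\|\le\delta_0$ we have $\|w-\partial_v\Phi(x)\|\le C\delta_0^{1/2}$. Fix a small constant $\delta_0$ so that $\partial_vf\ge c$ at all such $x\in\Omega$.

These points contain a ball of radius $c\delta_0$. Along its diameter in direction $v$, the function $f$ changes by at least a positive constant, so $|f|\ge c$ at some point of $\Omega$. Since $f$ is $C$-Lipschitz, $|f|\ge c$ on a relative ball of constant radius. That ball contains at least $cn$ of the $\alpha_j$. Hence

$$
\|\lambda(\alpha)-\lambda(\alpha')\|^2=\|\alpha-\alpha'\|^2\,\frac1n\sum_jf(\alpha_j)^2\ge c\|\alpha-\alpha'\|^2 .
$$

Cover $\Omega$ by a bounded number of sets of diameter at most $\delta_0$. Within each of them, the subset in the lemma has diameter at most $Ch$, and so meets a bounded number of cubes. ∎

**Lemma A.3.** *Let $\mathcal P=\{(i,j):\|\lambda(\alpha_i)-\lambda(\alpha_j)\|\le3h\}$. With probability tending to one:*

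1. *there are at most $CK$ unit groups;*
2. *the fixed effects in each group meet at most $L$ grid cubes;*
3. *every within-group pair lies in $\mathcal P$, and each unit has at most $Cm$ partners in $\mathcal P$.*

*The same holds for periods, with a corresponding set $\mathcal Q$. Both $\mathcal P$ and $\mathcal Q$ are $\mathcal F$-measurable.*

**Proof.** Write $[Y,X]=\mathbf G+\mathbf E$, with $\mathbf G=[\Gamma_Y,\Gamma_X]$, and denote rows by subscripts. Then

$$
\hat\lambda_i-\lambda(\alpha_i)=n^{-3/2}\big\{\mathbf E(\mathbf G_i+\mathbf E_i)^\top+\mathbf G\mathbf E_i^\top\big\}.
$$

By Lemma A.1, the first term in braces has norm at most $Cn$. Each of the $n$ entries of the second is at most $C\sqrt{n\log n}$ in absolute value. Thus

$$
\max_i\|\hat\lambda_i-\lambda(\alpha_i)\|\le C\sqrt{(\log n)/n}\le h/4 .
$$

The selected units have values of $\lambda$ at least $h/2$ apart. Their fixed effects are then at least $ch$ apart, which proves part 1. Within a group, the values of $\lambda$ are at most $3h$ apart. Parts 2 and 3 follow from Lemma A.2 and the cube counts. ∎

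### A.3 Proof of Theorem 1

Take $r=Lp^d$. Every statement below holds with probability tending to one, uniformly over the class.

*Approximation.* Let $g_Y^*$ be the $L^2$ projection of $g_Y$ onto functions that are polynomials of total degree less than $p$ on each product of two grid cubes. It is bounded by $C$, and the Bramble–Hilbert lemma gives $\|g_Y-g_Y^*\|_{L^2}\le Ch^p$.

Let $\Gamma_Y^*$ be its matrix of values. The quantity $\|\Gamma_Y-\Gamma_Y^*\|_n^2$ has mean at most $Ch^{2p}$ and variance at most $Ch^{2p}/n$. Since $nh^{2p}\to\infty$, Chebyshev's inequality gives

$$
\|\Gamma_Y-\Gamma_Y^*\|_F^2\le Cn^2h^{2p}\le Cn\sqrt K. \tag{A.1}
$$

The rows of $\Gamma_Y^*$ belonging to one grid cube have rank at most $p^d$, and so do the columns. Hence $\Gamma_Y^*\in\mathcal L_r$ by Lemma A.3.

*The seminorm.* Clearly $|A|_{\mathcal S}\le\|A\|_F$. If $A'\in\mathcal L_{2r}$, then $A'=PA'Q$ for block-diagonal orthogonal projections $P,Q$ of rank at most $2r$ in each group. The matrix $P\otimes Q$ lies in $\mathcal S$: its trace is at most $\ell^2$, and its rearrangement $\operatorname{vec}(P)\operatorname{vec}(Q)^\top$ has nuclear norm at most $\ell$. Therefore

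$$
|\langle A,A'\rangle|\le\|PAQ\|_F\|A'\|_F\le|A|_{\mathcal S}\|A'\|_F\qquad\text{for all }A'\in\mathcal L_{2r}. \tag{A.2}
$$

Take $E$ and $M$ as in Lemma A.1, with $\mathcal P,\mathcal Q$ from Lemma A.3. For every $S\in\mathcal S$, the matrix $S^\sharp$ is supported on $\mathcal P\times\mathcal Q$, so

$$
\operatorname{vec}(E)^\top S\operatorname{vec}(E)=\operatorname{tr}\{S\operatorname{Cov}(\operatorname{vec}E\mid\mathcal F)\}+\langle S^\sharp,M\rangle\le C\ell^2+C\ell\sqrt{mn}.
$$

The matrix $M$ does not depend on the estimated groups, so no sample splitting is needed. Since $\ell\le CK$ and $K^{3/2}\le Cn$,

$$
|E|_{\mathcal S}^2\le Cn\sqrt K. \tag{A.3}
$$

By (A.1) and (A.3), $|Y-\Gamma_Y^*|_{\mathcal S}\le\tau$ once $C_\tau$ is large enough.

*Iteration.* The second stage of $\mathcal T$ multiplies on the right by a projection and so cannot increase row ranks. Thus $\mathcal T$ maps into $\mathcal L_r$. Each stage is a nearest-point map onto a set containing $\Gamma_Y^*$, so it at most doubles the distance to $\Gamma_Y^*$.

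Let $e_l=\|A_l-\Gamma_Y^*\|_F$. The projection inequality for $\Pi$ and (A.2) give

$$
\|\Pi A_l-\Gamma_Y^*\|_F^2\le\langle A_l-\Gamma_Y^*,\Pi A_l-\Gamma_Y^*\rangle\le2\tau e_l .
$$

Hence $e_{l+1}^2\le32\tau e_l$, and so $e_l\le32\tau\{e_0/(32\tau)\}^{2^{-l}}$. Since $e_0\le Cn$, the prescribed number of steps yields

$$
\|\hat\Gamma_Y-\Gamma_Y^*\|_F\le C\tau. \tag{A.4}
$$

The same argument applies to $X$. Thus $R_Y=\hat\Gamma_Y-\Gamma_Y$ and $R_X=\hat\Gamma_X-\Gamma_X$ have Frobenius norm at most $C\tau$.

*The slope.* We have

$$
\hat\theta-\theta=\frac{\langle\eta-R_X,\ \varepsilon-R_Y+\theta R_X\rangle}{\|\eta-R_X\|_F^2}.
$$

Given $\mathcal F$, the quantities $\|\eta\|_F^2$ and $\langle\eta,\varepsilon\rangle$ have the variances of quadratic forms in $\xi$ whose matrices have Frobenius norm at most $Cn$. These variances are at most $Cn^2$. The first quantity has mean at least $n^2/B$ and the second has mean zero. So the denominator is at least $cn^2$, and $|\langle\eta,\varepsilon\rangle|\le\tau^2$.

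For $E\in\{\eta,\varepsilon\}$, split

$$
\langle E,R_Y\rangle=\langle E,\hat\Gamma_Y-\Gamma_Y^*\rangle+\langle E,\Gamma_Y^*-\Gamma_Y\rangle .
$$

The first term is at most $C\tau^2$ in absolute value by (A.2)–(A.4). The second has conditional mean zero and variance at most $C\tau^2$. The terms involving $R_X$ are handled identically, and products of $R_X$ and $R_Y$ are bounded by Cauchy–Schwarz.

Hence $|\hat\theta-\theta|\le C\tau^2/n^2\le Cn^{-4p/(4p+d)}$. The bound for $\hat\Gamma$ follows from $\hat\Gamma-\Gamma=R_Y-\hat\theta R_X-(\hat\theta-\theta)\Gamma_X$. ∎

## B Proofs for Section 4

### B.1 The hidden field

Put $\kappa=1/2$ in case 1 of Theorem 2 and $\kappa=1/4$ in case 2. In this appendix, redefine

$$
k=\lceil(nD)^{1/(2p+\kappa d)}\rceil,\qquad\rho=k^{-p}/100 .
$$

Let $b(\alpha)\in\mathbb R^K$ list the functions $\sqrt2\cos(2\pi\nu^\top\alpha)$ and $\sqrt2\sin(2\pi\nu^\top\alpha)$, over all $\nu\in\mathbb Z^d$ with $\|\nu\|_\infty\le k$ and $\nu_1$ positive and odd. These functions are orthonormal, $\|b(\alpha)\|^2=K$, and $k^d\le K\le(3k)^d$. Put $m=n/K$. Since $D\le n^{\kappa d/(2p)}$,

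$$
\rho^2\asymp a_n,\qquad\frac{\rho^2n}{K^\kappa}\le\frac{10^{-4}}D,\qquad K^2\le Cn^{d/p}=o(n). \tag{B.1}
$$

Let $\varphi$ be a $K\times K$ standard Gaussian matrix, and define

$$
\psi(\alpha,\gamma)=K^{-1}b(\alpha)^\top\varphi\,b(\gamma),\qquad\Psi=\{\psi(\alpha_i,\gamma_t)\}.
$$

The event $\mathcal A=\{K/2\le\|\varphi\|_F\le2K\}$ has probability tending to one.

**Lemma B.1.** *Let $n$ be large, $0<\omega\le\rho^2$, $0\le\rho'\le\rho$ and $1\le a\le2$. On $\mathcal A$, the kernel $a(g_\omega+\rho'\psi)$ has $H^p$ norm at most a constant $B_0(p,d,c_0)$. Under uniform fixed effects it has floor $c_0$ and injective response maps on both sides.*

**Proof.** We have $\|\psi\|_{H^p}\le Ck^p\|\psi\|_{L^2}=Ck^p\|\varphi\|_F/K$, with $C$ depending only on $p$ and $d$. This gives the norm bound.

The gradient information matrix of $g_0$ is $24c_0$ times a block-diagonal matrix. Its blocks are $8\pi^2$ and $(\mathbb E\gamma_l\gamma_{l'})_{l,l'\ge2}\succeq I/12$. So $g_0$ has floor $2c_0$. Uniformly in $\alpha$,

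$$
\rho^2\int\|\partial_\alpha\psi\|^2d\gamma\le\rho^2K^{-2}\|\partial b(\alpha)\|_F^2\|\varphi\|_F^2\le Ck^{d+2-2p}\to0 .
$$

Since also $\omega\to0$, the floor $c_0$ survives both perturbations.

Suppose $\alpha$ and $\alpha'$ have the same response. Evaluate it at $\gamma=0$ and at the $l$-th coordinate vector, and subtract. All trigonometric terms cancel, leaving a nonzero multiple of $\alpha_l-\alpha_l'$. Hence $\alpha=\alpha'$. The $\gamma$ side is symmetric. ∎

We take $B_0\ge3$. Let the fixed effects be uniform. Their *folded positions* are obtained by reducing the first coordinate modulo $1/2$. Let $s_i$ and $\tilde s_t$ be the signs recording which half that coordinate lies in. They are i.i.d. Rademacher and independent of the folded positions. The matrix $\Gamma_0=\{g_0(\alpha_i,\gamma_t)\}$ depends only on the folded positions.

Define

$$
Z_{ij}=b(\alpha_i)^\top b(\alpha_j)/K,\qquad W_{tu}=b(\gamma_t)^\top b(\gamma_u)/K .
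$$

Both matrices are positive semidefinite with unit diagonal. Because $\nu_1$ is odd,

$$
Z_{ij}=s_is_j\bar Z_{ij},\qquad W_{tu}=\tilde s_t\tilde s_u\bar W_{tu},
$$

where $\bar Z,\bar W$ depend only on the folded positions. Given $\mathcal F$, the matrix $\Psi$ is centred Gaussian with covariance $Z\otimes W$.

Let $\mathcal G$ be the event that $n^{-1}\sum_ib(\alpha_i)b(\alpha_i)^\top$ and its $\gamma$ analogue are within $1/2$ of $I_K$ in operator norm. It depends only on the folded positions. Each deviation has expected squared Frobenius norm at most $K^2/n$, so $\mathbb P(\mathcal G)\to1$. On $\mathcal G$,

$$
\|Z\|,\|W\|\le2m,\qquad\|\Psi\|_n\ge\|\varphi\|_F/(2K). \tag{B.2}
$$

### B.2 Hiding the field in the errors

Fix folded positions in $\mathcal G$. Given the signs, let $V$ be centred Gaussian and independent of $\varphi$, with covariance

$$
\Sigma=\begin{cases}I-\rho^2(Z\otimes I+I\otimes W-I)&\text{in case 1},\\(1-\rho^2)I&\text{in case 2}.\end{cases}
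$$

In both cases the diagonal equals $1-\rho^2$, and $\|\Sigma-I\|\le5\rho^2m\to0$. Given the signs, $\rho\Psi+V$ has law $N(0,I+\Delta)$, where

$$
\Delta=\begin{cases}\rho^2(Z-I)\otimes(W-I)&\text{in case 1},\\\rho^2(Z\otimes W-I)&\text{in case 2}.\end{cases}
$$

Let $P$ be the mixture of these laws over the signs. Since $\Delta$ has zero diagonal, every coordinate is $N(0,1)$ under $P$.

Let $\mu$ be the standard Gaussian law on $\mathbb R^{n^2}$. Norms and inner products of functions on $\mathbb R^{n^2}$ refer to $\mu$. We use hypercontractivity (O'Donnell, 2014, Chapters 9 and 11): a polynomial $f$ of degree $l$ in independent Rademacher or standard Gaussian variables satisfies $\|f\|_q\le(q-1)^{l/2}\|f\|_2$ for $q\ge2$.

**Lemma B.2.** *There are functions $f_j$, each a linear combination of Hermite products of degree $2j$, such that every polynomial $w$ of degree at most $D$ satisfies*

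$$
\mathbb E_Pw-\mathbb E_\mu w=\sum_{1\le j\le D/2}\langle f_j,w\rangle,\qquad\text{and}\qquad\|f_j\|_2\le(10^{-3}j/D)^j .
$$

**Proof.** Define the Hermite tensors by $e^{x^\top u-\|x\|^2/2}=\sum_l\langle{\rm He}_l(u),x^{\otimes l}\rangle/l!$. The expectation of the left side under $P$ is $\mathbb E\,e^{x^\top\Delta x/2}$. Comparing coefficients gives the identity, with

$$
f_j=\frac{\langle\mathbb E\Delta^{\otimes j},{\rm He}_{2j}\rangle}{2^jj!}.
$$

Let $\Delta'$ be formed from independent signs. Symmetrisation of tensors is an orthogonal projection, so

$$
\|f_j\|_2^2=4^{-j}\binom{2j}{j}\|\operatorname{Sym}\mathbb E\Delta^{\otimes j}\|_F^2\le\|\mathbb E\Delta^{\otimes j}\|_F^2=\mathbb E\langle\Delta,\Delta'\rangle^j .
$$

Put $\chi=\sum_{i\ne i'}\bar Z_{ii'}^2(s_is_i')(s_{i'}s_{i'}')$, and define $\tilde\chi$ in the same way from $\bar W$. These are independent Rademacher polynomials of degree two. By (B.2),

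$$
\mathbb E\chi^2=2\sum_{i\ne i'}\bar Z_{ii'}^4\le2\|Z\|_F^2\le4nm .
$$

Thus $\|\chi\|_j,\|\tilde\chi\|_j\le2j\sqrt{nm}$.

The overlap $\langle\Delta,\Delta'\rangle$ equals $\rho^4\chi\tilde\chi$ in case 1 and $\rho^4(\chi\tilde\chi+n\chi+n\tilde\chi)$ in case 2. In either case its $L^j$ norm is at most $9j^2(\rho^2n/K^\kappa)^2$. The bound now follows from (B.1). ∎

**Lemma B.3.** *There is an absolutely continuous law $Q\ge\frac9{10}P$ whose coordinates are each $N(0,1)$ and whose joint moments of order at most $D$ equal those of $\mu$.*

**Proof.** Let $N_a$ be the Markov operator that keeps each coordinate with probability $a$ and otherwise resamples it from $N(0,1)$, independently across coordinates. Put

$$
J=I-2N_{1/2}+N_0 .
$$

This operator is self-adjoint, has norm at most 4 on $L^\infty$, and annihilates every function of at most one coordinate. A Hermite product involving $l\ge2$ coordinates is an eigenfunction with eigenvalue $1-2^{1-l}\ge1/2$.

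Since $P$ has standard normal marginals, $f_j$ contains only products with $l\ge2$. Hence $f_j=J\tilde f_j$, where $\tilde f_j$ has degree $2j$ and $\|\tilde f_j\|_2\le2\|f_j\|_2$.

Let $w$ have degree at most $D$. Hypercontractivity and $\|w\|_2\le\|w\|_1^{1/3}\|w\|_4^{2/3}$ give $\|w\|_2\le3^D\|w\|_1$. Put $q=D/j\ge2$, with conjugate exponent $q'$. Interpolation gives

$$
\|w\|_{q'}\le\|w\|_1^{1-2/q}\|w\|_2^{2/q}\le9^j\|w\|_1 .
$$

Also $\|\tilde f_j\|_q\le(D/j)^j\|\tilde f_j\|_2\le2\cdot10^{-3j}$. By Hölder's inequality,

$$
\Big|\sum_j\langle\tilde f_j,w\rangle\Big|\le2\sum_{j\ge1}(0.009)^j\|w\|_1\le\frac1{36}\|w\|_1 .
$$

By Hahn–Banach, there is a function $\beta_0$ with $|\beta_0|\le1/36$ and $\langle\beta_0,w\rangle=\sum_j\langle\tilde f_j,w\rangle$ for all such $w$. We take the one of least $L^2$ norm, which depends measurably on the folded positions.

Put $\beta=J\beta_0$. Then $|\beta|\le1/9$, and $\beta$ is orthogonal to all functions of one coordinate. Since $J$ does not increase degrees, $\langle\beta,w\rangle=\sum_j\langle f_j,w\rangle$. By Lemma B.2, the law

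$$
Q=\tfrac9{10}P+\tfrac1{10}(1-9\beta)\mu
$$

has the stated properties. ∎

### B.3 Proof of Theorem 2

Off $\mathcal G$, set $Q=\mu$ and $\Sigma=(1-\rho^2)I$. Let $U'$ be a standard Gaussian matrix independent of everything else, and let $\Gamma_\omega=\{g_\omega(\alpha_i,\gamma_t)\}$. Generate

$$
X=\Gamma_\omega+\frac{U+U'}{\sqrt2},\qquad Y=\Gamma_\omega+\frac{U-U'}{\sqrt2}
$$

under two hypotheses on $U$.

*Hypothesis 0.* Given $\mathcal F$, let $U\sim Q$. This is model (1) with

$$
\theta=0,\qquad g=g_X=g_\omega,\qquad\eta=\frac{U+U'}{\sqrt2},\qquad\varepsilon=\frac{U-U'}{\sqrt2}.
$$

By Lemma B.3, the errors have i.i.d. standard Gaussian moments up to order $D$. Each pair $(\eta_{it},\varepsilon_{it})$ is exactly standard bivariate normal given $\mathcal F$, so exogeneity holds. By Lemma B.1, the model lies in $\mathcal M_D^\circ$.

*Hypothesis 1.* Draw $\varphi$ and let $U=\rho\Psi+V$. Given $\varphi$, this is model (1) with

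$$
\theta=\theta_1:=-\frac{\rho^2}{2-\rho^2},\qquad g_X=g_\omega+\frac{\rho\psi}{\sqrt2},\qquad g=(1-\theta_1)g_X,
$$

$$
\eta=\frac{V+U'}{\sqrt2},\qquad\varepsilon=\frac{V-U'}{\sqrt2}-\theta_1\eta .
$$

Given $\mathcal F$, the errors are Gaussian with covariance norm at most 9, and $\operatorname{Var}\eta_{it}=1-\rho^2/2$. Moreover

$$
\operatorname{Cov}(\eta_{it},\varepsilon_{it})=-\rho^2/2-\theta_1(1-\rho^2/2)=0,
$$

so exogeneity holds. On $\mathcal A$, Lemma B.1 places the model in $\mathcal M_D$ in case 1 and in $\mathcal M_D^\circ$ in case 2.

*Indistinguishability.* Reveal the folded positions along with the data. At $\omega=0$ and on $\mathcal G$, the two hypotheses differ only in that $U\sim Q$ or $U\sim P$. Their total variation distance is therefore at most $1/10+o(1)$.

Under either hypothesis, $\omega$ acts by an $\mathcal F$-measurable translation of a conditional Lebesgue density. By continuity of translation in $L^1$ and dominated convergence, both laws are continuous in $\omega$ in total variation. Choose $\omega\in(0,\rho^2]$ small enough that their distance remains at most $1/10+o(1)$. The two error probabilities of any test then sum to at least $9/10-o(1)$.

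*Separation.* The slopes differ by at least $\rho^2/2$. Under Hypothesis 0, $\|\Gamma-\Gamma_0\|_n\le\rho^2$. Under Hypothesis 1, on $\mathcal A\cap\mathcal G$, (B.2) gives

$$
\|\Gamma-\Gamma_0\|_n\ge\frac{\rho}{4\sqrt2}-C\rho^2\ge\frac\rho6 .
$$

Consider the tests that reject Hypothesis 0 when $|\tilde\theta|\ge\rho^2/4$, or when $\|\tilde\Gamma-\Gamma_0\|_n\ge\rho/10$, respectively. The second is a valid test because $\Gamma_0$ is a function of the folded positions.

Outside an event of probability $o(1)$, an error of the first test implies $|\tilde\theta-\theta|\ge\rho^2/4$. Likewise, an error of the second implies $\|\tilde\Gamma-\Gamma\|_n\ge\rho/20$. Each supremum in the theorem is thus at least $9/20-o(1)$, and $\rho^2\asymp a_n$.

For the last assertion, use $X=\Gamma_\omega+U'$ and $Y=\Gamma_\omega+U$ instead, with $\theta=0$ under both hypotheses. Under Hypothesis 1 take $g=g_\omega+\rho\psi$ and $\varepsilon=V$. The argument for $\Gamma$ is unchanged. ∎

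### B.4 Proof of Theorem 3

We use Theorem 2.2 of Schramm and Wein (2022). Suppose a random vector $x$ with finite moments is observed with independent standard Gaussian noise. Then every polynomial estimator of $x_{e_0}$ of degree at most $D$ has mean squared error at least

$$
\mathbb Ex_{e_0}^2-\sum_{l=0}^D\frac1{l!}\sum_{e_1,\dots,e_l}\operatorname{cum}(x_{e_0},x_{e_1},\dots,x_{e_l})^2, \tag{B.3}
$$

where $\operatorname{cum}$ denotes the joint cumulant.

Use the construction of Section B.1 with $\kappa=1/2$ and with $D^2$ in place of $D$. Then

$$
\rho^2\asymp(nD^2)^{-4p/(4p+d)},\qquad\rho^4nm\le10^{-8}D^{-4}.
$$

The prior is $g=g_\omega+\rho\psi$, and its first property is Lemma B.1.

For the second property, first set $\omega=0$ and condition on folded positions in $\mathcal G$. Apply (B.3) to $x=\rho\Psi$. Let $\mathcal K_l$ be the order-$l$ cumulant tensor of $\Psi$. It vanishes for odd $l$, by the symmetry $\varphi\mapsto-\varphi$.

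Given the signs, $\Psi$ is centred Gaussian. The law of total cumulance (Brillinger, 1969) therefore expresses $\mathcal K_{2j}$ as a sum over pairings, and gives

$$
\|\mathcal K_{2j}\|_F\le(2j-1)!!\,\|T_j\|_F,
$$

where $T_j$ is the order-$j$ cumulant tensor of the random matrix $Z\otimes W$. An entry of $T_j$ is indexed by $(i_l,i_l',t_l,t_l')_{l\le j}$ and equals

$$
\prod_{l\le j}\bar Z_{i_li_l'}\bar W_{t_lt_l'}\ \cdot\ \operatorname{cum}\big(s_{i_l}s_{i_l'}\tilde s_{t_l}\tilde s_{t_l'}:l\le j\big).
$$

By the moment–cumulant formula, the last factor is at most $j^j$ in absolute value.

Form a multigraph on the units that occur, with edges $(i_l,i_l')$, and one on the periods that occur, with edges $(t_l,t_l')$. Loops are allowed. A nonzero entry must satisfy two conditions.

- **All degrees are even.** Otherwise flipping one sign reverses the cumulant while preserving the joint law.
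- **The numbers $a$ and $a'$ of components satisfy $a+a'\le j+1$.** Join a unit component to a period component whenever they contain the same label $l$. The resulting graph has $a+a'$ vertices and at most $j$ edges. If it is disconnected, the arguments of the cumulant split into two independent families, and the cumulant vanishes.

By the first condition, each component has an Euler circuit. Encode the circuits of one multigraph by a successor permutation of its $j$ edges and an orientation of each edge. There are at most $2^jj!$ codes.

The entrywise square $Z\circ Z$ is positive semidefinite, with trace $n$ and norm at most $\|Z\|\le2m$. For a code with cycle lengths $l_1,\dots,l_a$, the sum of $\prod_l\bar Z_{i_li_l'}^2$ over compatible indices is therefore

$$
\prod_{u\le a}\operatorname{tr}\{(Z\circ Z)^{l_u}\}\le n^a(2m)^{j-a}\le K^a(2m)^j .
$$

The same bound holds for periods. Summing over pairs of codes with $a+a'\le j+1$ gives

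$$
\|T_j\|_F^2\le j^{2j}(2^jj!)^2(2m)^{2j}K^{j+1}\le16^jj^{4j}\,n^2(nm)^{j-1}.
$$

We have $\{(2j-1)!!\}^2/(2j-1)!\le2^j$, and $j^{4j}\le(2D)^{4(j-1)}$ for $1\le j\le D$. Averaging (B.3) over the $n^2$ entries bounds the conditional risk below by

$$
\rho^2-\frac1{n^2}\sum_{1\le j\le(D+1)/2}\frac{\rho^{4j}\|\mathcal K_{2j}\|_F^2}{(2j-1)!}
\ \ge\ \rho^2-32\rho^4\sum_{j\ge1}(512D^4\rho^4nm)^{j-1}\ \ge\ \frac{\rho^2}2 .
$$

Since $\mathbb P(\mathcal G)\to1$, the unconditional risk at $\omega=0$ is at least $\rho^2/3$.

For fixed $n$ and $D$, the least risk among polynomial estimators solves a finite-dimensional least-squares problem. Its Gram matrix is positive definite, and all its coefficients are continuous in $\omega$. The least risk is therefore continuous in $\omega$, and it is at least $\rho^2/4$ for some $\omega\in(0,\rho^2]$. ∎
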